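\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\h}{\mathord{\bullet}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\nm}[1]{\langle #1\rangle}
\title{Constraint-solving for sets with context variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sets differ from lists and multisets by the absorption law: adding an element twice is the same as adding it once. Equality and membership constraints over nested sets, with their negations, are known to be decidable. In this paper we add context variables, which stand for terms with one hole. We prove that satisfiability is decidable in polynomial space for Boolean combinations of equations with first-order variables, context variables, free symbols, and one associative, commutative, and idempotent (ACI) symbol. Thus context unification and disunification modulo ACI are decidable. The same bound follows for constraints with equality, membership, union, and context variables over the hereditarily finite sets built from any number of constants. The main step shows that a satisfiable constraint has a solution in which, at each stage of a bottom-up decomposition, only polynomially many absorptions must be remembered.
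\end{abstract}

\section{Introduction}

Aggregates of data are a basic ingredient of declarative languages. Dovier, Policriti, and Rossi~\cite{DPR98} describe four of them by a binary constructor subject to at most two laws. \emph{Permutativity} makes the order of elements immaterial, and \emph{absorption} does the same for an immediate repetition. Lists obey neither law, multisets the first, compact lists the second, and sets both. Dovier, Piazza, and Rossi~\cite{DPR03} solve conjunctions of equality and membership literals for the four aggregates. They close by asking about append-like operators.

Appending is a special case of filling a hole. The union of $\{t_1,\dots,t_n\}$ and $y$ is obtained by putting $y$ in the hole of the \emph{context} $\{t_1,\dots,t_n\,|\,\h\}$, and likewise for the other aggregates. If the hole may lie at any depth, one can also say that an object occurs somewhere in a nested set, or that two sets differ by replacing one such occurrence~\cite{NPR97}. This leads to constraints with \emph{context variables}.

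Without equational laws, solving such equations is the context unification problem of Comon~\cite{Com98} and Schmidt-Schau\ss~\cite{SS02}. It lies between word equations, which are decidable~\cite{Mak77}, and second-order unification, which is not~\cite{Gol81}. It was open for two decades, until Je\.z placed it in PSPACE~\cite{Jez14}. Its relation to list concatenation is studied in~\cite{KLV10}. For sets, the procedures known to us have no context variables: see~\cite{KN92} for ACI-unification, \cite{BS95} for disunification, and~\cite{DPPR00} for union constraints.

In this paper we prove that the following two satisfiability problems are in PSPACE. To our knowledge neither was known to be decidable, even without negation.
\begin{itemize}
\item Boolean combinations of equations with first-order and context variables, over one ACI symbol and arbitrary free symbols, at least one of them a constant (Theorem~\ref{main}).
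\item Boolean combinations of equalities and memberships, with union and context variables, in the model $\mathcal{SET}$ of~\cite{DPR03}, when all symbols other than the set constructor are constants (Corollary~\ref{sets}).
\end{itemize}

The difficulty comes from absorption. For distinct constants $a,b$, the constraint
\[X(a)=\{a\}\ \wedge\ Y(b)=\{b\}\ \wedge\ X(b)=Y(a)\]
forces $X=\{a,\h\}$ and $Y=\{b,\h\}$. The element $a$ of $X$ is invisible in $X(a)$ and visible in $X(b)$. A long context may behave in this way at every level, so that one of its instances is a chain while another branches throughout. Je\.z's method compresses a context in the same way in all its occurrences, and this is no longer possible.

Our main contribution, Theorem~\ref{few}, controls this phenomenon. It does not bound the total number of absorptions in a solution. It bounds those that obstruct compression at any one time, which is enough to store them in the constraint. The surrounding algorithm owes much to Je\.z: leaf compression, and the moving of symbols out of variables, are taken from~\cite{Jez14}. Following the rake-and-compress scheme of tree contraction~\cite{MR85}, we alternate leaf removal with chain compression. We compress whole chains at once, by calling a solver for word equations.

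Section~\ref{prelim} fixes the notation. In Section~\ref{flat} we introduce a flat form for constraints and select canonical solutions. Section~\ref{absorption} proves the bound on absorptions. The rewriting procedures are described in Section~\ref{rewriting} and combined into a solver in Section~\ref{solving}. Section~\ref{conclusions} discusses the limits of the method.

\section{Preliminary Notions}\label{prelim}

Terms are built from a set $\F$ of free symbols containing a constant, a binary symbol $+$, first-order variables $x,y,\dots$, and unary context variables $X,Y,\dots$. Equality is always modulo
\[(x+y)+z=x+(y+z),\qquad x+y=y+x,\qquad x+x=x.\]
A ground term then denotes a \emph{value}, that is, a non-empty finite set of atoms. An \emph{atom} is an expression $f(v_1,\dots,v_r)$, where the \emph{head} $f$ is free and the $v_j$ are values. We identify an atom with its singleton. A value with two or more atoms is a \emph{proper sum}. The atoms of $v_1,\dots,v_r$ are the \emph{children} of $f(v_1,\dots,v_r)$, which is their \emph{parent}. Constants have height $0$, and any other atom is one higher than its highest child.

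A \emph{context} is a ground term with exactly one occurrence of the hole $\h$. A \emph{cell} is a context
\[e=f(v_1,\dots,v_{j-1},\,S+\h,\,v_{j+1},\dots,v_r),\]
where the summand $S$ may be missing. Its \emph{side atoms} are the atoms of $S$ and of the $v_i$. Composition of contexts is written as a product. Every context is a possibly empty word of cells, or the sum of a value and such a word.

A \emph{constraint} is a Boolean combination of equations between terms. It is \emph{satisfiable} if it is made true by an assignment of values to first-order variables and of contexts to context variables.

A \emph{decoding} replaces some free symbols $g(z_1,\dots,z_r)$ by terms in which each $z_j$ occurs exactly once and no other variable occurs. It respects equality, maps contexts to contexts, and commutes with filling a hole.

We use one external result, an extension of Plandowski's theorem~\cite{Pla04}.

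\begin{theorem}[{\cite[Theorem~4]{DGH05}}]\label{words}
Satisfiability of a Boolean combination of word equations and regular membership conditions is in PSPACE. The finite alphabet and the non-deterministic automata are part of the input.
\end{theorem}

The next lemma is proved in Appendix~\ref{appendix}.

\begin{lemma}\label{signature}
Let $\F$ contain a constant and a symbol of positive arity. A constraint over $\F$ that is satisfiable using additional free symbols is satisfiable over $\F$.
\end{lemma}

Until Theorem~\ref{main} we therefore assume infinitely many free symbols of each arity.

\section{Flat Form and Canonical Solutions}\label{flat}

\subsection{Flat Form}

\begin{definition}[Flat Constraints]
A \emph{simple term} has the form $x$, $g(x)$, or $c$, with $g$ unary and $c$ a constant. A \emph{flat constraint} consists of:
\begin{itemize}
\item equations $s=t$, $s=f(t_1,\dots,t_r)$, $s=t_1+t_2$, and $s=X(t)$, where $s,t,t_j$ are simple;
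\item a list of simple terms, called \emph{watched};
\item a set $\Phi$ of \emph{forbidden pairs} $(g,g')$ of symbols, with $g$ unary and $g'$ of arity at most one.
\end{itemize}
A value is \emph{legal} if it has no subterm $g(a)$ where $a$ is an atom with head $g'$ and $(g,g')\in\Phi$. A \emph{solution} satisfies the equations and gives pairwise distinct legal values to the watched terms. It is \emph{tidy} if context variables denote words of cells, while their arguments and the watched terms denote atoms. A flat constraint is \emph{initial} if its simple terms are variables and $\Phi=\emptyset$.
\end{definition}

\begin{lemma}\label{flatten}
A non-deterministic polynomial-time procedure turns a constraint $\varphi$ into an initial flat constraint. If some output has a solution, $\varphi$ is satisfiable. If $\varphi$ is satisfiable, some output has a tidy solution in which the symbols absent from that output have arity at most two.
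\end{lemma}
\begin{proof}
Guess the truth value of each equation and name all subterms by variables. For each variable $x$ in a disequation add $x'=g(x)$, with a fixed unary $g$. Guess which of the $x'$ are equal, consistently with the disequations. Add these equalities, watch one $x'$ from each group, and drop the disequations.

In a solution, an absent symbol of arity greater than two can be replaced by a nest of fresh binary symbols, since this decoding is injective. Finally, guess the outer summand and the last cell of each context. That is, replace $X$ by $y_0+\h$ or by $y_0+X'(f(y_1,\dots,y_j+\h,\dots,y_r))$, with fresh variables and with $y_0,y_j$ optional. Name the new subterms.
\end{proof}

Fix such an output $C_0$ with a tidy solution. Let $N\geq2$ be its size, which bounds its arities and its total number of variables and equations. From now on all symbols have arity at most $N$.

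\subsection{Canonical Solutions}

Let $\gamma$ be a tidy solution of $C_0$. The \emph{atoms of $\gamma$} are those occurring, at any depth, in the values of variables. An equation $x=X(y)$ with $\gamma X=e_0\cdots e_{\ell-1}$ determines a \emph{path}
\[a_0=\gamma x,\ a_1,\ \dots,\ a_\ell=\gamma y,\qquad a_i=e_i(a_{i+1}).\]
We call $a_i$ an \emph{instance} of $e_i$, with \emph{hole atom} $a_{i+1}$. Here a cell always means an occurrence, at a given index of a given variable. Each variable whose value is an atom also determines a path with $\ell=0$. There are at most $N$ paths, and an atom lies on each at most once. A \emph{point} is a pair $(P,i)$ of a path and an index.

Two atoms are \emph{parallel} if they are instances of the same cell. The connected components of this relation on the atoms of paths are the \emph{classes}. A class is \emph{explicit} if it contains the first, last, or next-to-last atom of a path. The \emph{tag} of an atom in a non-explicit class is that class. Every other atom has tag $*$.

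Define weights by $\omega(f(v_1,\dots,v_r))=3^{\omega(v_1)+\dots+\omega(v_r)}$ and $\omega(v)=\sum_{a\in v}\omega(a)$. The weight of $\gamma$ is $\sum_x\omega(\gamma x)$.

\begin{lemma}[Canonical Solution]\label{canonical}
$C_0$ has a tidy solution $\gamma$ with the following properties.
\begin{description}
\item[(C1)] Its weight is least among tidy solutions.
\item[(C2)] Every non-constant atom of $\gamma$ lies on a path.
\item[(C3)] There are maps $\alpha,\beta$ on symbols such that an atom on a path with head $f$ has tag $\alpha(f)$, and its parents in $\gamma$ have tag $\beta(f)$. Both are $*$ if $f$ occurs in $C_0$ or heads the first atom of a path.
\item[(C4)] In no cell does the summand $S$ contain an atom that is the hole atom of all instances of the cell.
\end{description}
\end{lemma}
\begin{proof}
(C1) implies (C2). Indeed, a non-constant atom on no path can be replaced everywhere by a fresh constant. This is injective, preserves the equations, and lowers the weight.

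Among the solutions of least weight choose one with the most classes. It exists because the weight bounds the lengths of paths. In each occurrence of an atom $b$, rename its head $f$ to $(f,\tau,\tau')$. Here $\tau$ is the tag of $b$, and $\tau'$ is the tag of the parent of this occurrence, or $*$ if there is none. Identify $(f,*,*)$ with $f$.

First-order equations are preserved, since atomic values of variables have tag $*$. Context equations are preserved, since parallel atoms have equal tags and the last two atoms of a path have tag $*$. Erasing the tags restores the old values, so weights and distinctness are preserved too. The new classes refine the old ones as partitions of the points. By maximality they coincide, which gives (C3).

Finally, an atom violating (C4) can be deleted from $S$ without changing any instance.
\end{proof}

We fix such a solution $\gamma$.

\section{Absorption in a Canonical Solution}\label{absorption}

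\subsection{Marks and Clusters}

The solver will remove the atoms of $\gamma$ from the bottom up. To describe one stage, let $D$ be any set of atoms closed under taking children. Its elements are \emph{low}, and all other atoms are \emph{high}. On a path the high atoms precede the low ones. The last high atom, if any, is the \emph{exit} of the path.

The first, last, and next-to-last atoms of a path, its exit, and the predecessor of its exit are \emph{special}. There are at most $5N$ special atoms. Let $V_D$ be the union of the classes containing a low or a special atom. A symbol is \emph{active} if it occurs in $C_0$, heads an exit, or heads a low atom of a path. An active symbol stays active when $D$ grows.

\begin{lemma}\label{active}
A non-constant atom of $\gamma$ with an active head belongs to $V_D$, and so do its parents in $\gamma$.
\end{lemma}
\begin{proof}
These atoms lie on paths by (C2). Explicit classes are contained in $V_D$. So are the class of a low atom or exit on a path, and the class of its predecessor if it has one. Now apply (C3).
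\end{proof}

\begin{definition}[Marks]
A \emph{stem} is a cell with an active head and only low side atoms. A point $(P,i)$ is a \emph{mark} if $a_{i+1}$ is high and $e_i=W(a_{i+1}+\h)$ for a stem $W$. The atom $a_i=W(a_{i+1})$ is then an \emph{anchor}.
\end{definition}

Once low atoms are ignored, an anchor looks like part of a chain, although its cell branches in other instances. The rest of this section proves the following bound.

\begin{theorem}[Few Marks]\label{few}
There is a polynomial $B=O(N^8)$ such that, for every $D$, the solution $\gamma$ has at most $B$ marks.
\end{theorem}

A \emph{fork} is an atom of $\gamma$ of the form $W(H)$, where $W$ is a stem and $H$ is a set of at least two high atoms. The stem $W$ and the \emph{fan} $H$ are determined by the fork. A \emph{cluster} is a connected component of the parallel relation restricted to forks.

A point $(P,i)$ is \emph{critical} if it is an end of $P$, or if some path of the same context variable, possibly $P$, has its exit at index $i$. There are at most $N(N+2)\leq3N^2$ critical points. A cluster is \emph{pinned} if it contains the atom at a critical point, and \emph{loose} otherwise.

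Consider a non-critical mark, with cell $W(a+\h)$. By (C4) this cell has an instance with a hole atom $a'\neq a$. That instance is high and is not the exit of its path, so $a'$ is high. Hence $W(a+a')$ is a fork. We say that its cluster is \emph{marked}, and that the anchor $W(a)$ is \emph{attached} to the cluster.

\begin{lemma}\label{loose}
Let $K$ be a loose cluster. Call a cell a \emph{link} of $K$ if it has an instance in $K$.
\begin{enumerate}
\item There is a stem $W$ such that every link has the form $W(S+\h)$, with $S$ a non-empty set of high atoms. Every instance of a link has a high hole atom, and is either in $K$ or an anchor.
\item If $K$ is marked, every atom in a fan of $K$ is a hole atom of a link. Any two such atoms are joined by a sequence in which consecutive atoms are hole atoms of the same link.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $a_i=W(H)\in K$. The point is not critical, so $a_{i+1}$ exists and is high, and thus belongs to $H$. Hence $e_i=W(S+\h)$ with $H\setminus\{a_{i+1}\}\subseteq S\subseteq H$. Any instance of $e_i$ is high and is not the exit of its path. It is therefore $W(S+a')$ with $a'$ high, which is a fork of $K$ or an anchor. Parallel forks of $K$ thus share their stem, and so all forks of $K$ do.

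(2) The claim holds for the fan $\{a,a'\}$ that makes $K$ marked. Passing from a fork $W(S+b)$ to a parallel fork $W(S+b')$ introduces at most the atom $b'$. The atoms $b,b'$ are hole atoms of the same link. Induct along $K$.
\end{proof}

\subsection{A Counting Lemma}

The idea is simple. Passing from an atom to a parallel one reveals at most one new child. On the other hand, almost every atom of a path is a child of another one. So almost every such passage must reveal a new child. We need this argument also after the forks of some clusters have been split.

Let $V$ be $V_D$ together with at most two further classes. Let $\K$ be a possibly empty family of loose marked clusters. For an atom $b$ put
\[b^\flat=\begin{cases}\{W(a):a\in H\}&\text{if $b=W(H)$ belongs to a cluster of $\K$,}\\ \{b\}&\text{otherwise.}\end{cases}\]
The \emph{nodes} are the elements of the sets $b^\flat$, for high $b\in V$. For any atom $u$ define a set $\sigma(u)$ of nodes by recursion:
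\[\sigma(u)=\bigcup_{\substack{b\text{ high child of }u\\ b\in V}}b^\flat\ \ \cup\bigcup_{\substack{b\text{ high child of }u\\ b\notin V}}\sigma(b).\]
For a set $Z$ of nodes let $\sigma(Z)=\bigcup_{u\in Z}\sigma(u)$. Put $\Delta=8N^2$.

\begin{lemma}\label{count}
\begin{enumerate}
\item Every set $Z$ of nodes satisfies $|\sigma(Z)|\geq|Z|-\Delta$.
\item At most $\Delta^2$ unordered pairs of distinct nodes $u,u'$ satisfy $\sigma(u)=\sigma(u')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a point $(P,i)$ whose atom $a_i$ is high and in $V$. Give it the node $W(a_{i+1})$ if $e_i=W(S+\h)$ is a link of a cluster of $\K$, and the node $a_i$ otherwise. By Lemma~\ref{loose} this node is in $a_i^\flat$, and every node arises in this way. Along a path each node lies in the set $\sigma$ of the preceding node, and has smaller height. Thus all nodes but at most $N$ belong to some $\sigma(u)$.

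Join two nodes if they arise at instances of the same cell $e_i$. Let $j>i$ be the next index with $a_j\in V$. It exists because $a_\ell\in V$, and it is the same for all paths of the variable. For the node $u$ at $(P,i)$, unfolding the definition gives
\[\sigma(u)=\Sigma\cup\{\text{the node at }(P,j)\},\]
where the last part is omitted if $a_j$ is low. The set $\Sigma$ does not depend on $P$. It collects the contributions of the high side atoms of $e_i,\dots,e_{j-1}$, omitting $e_i$ if it is a link of a cluster of $\K$. It also contains $\{W(a):a\in S\}$ if $e_j=W(S+\h)$ is such a link. Consequently
\begin{equation}\label{step}
|\sigma(u')\setminus\sigma(u)|\leq1\quad\text{for adjacent nodes }u,u'.
\end{equation}
If $e_i$ has a low instance, then all side atoms from $e_i$ on are low. In that case $\Sigma=\emptyset$ and $|\sigma(u)|\leq1$.

By Lemma~\ref{loose}(2), each $b^\flat$ lies in one component of this graph. Parallel high atoms give the same component. Every class in $V$ contains a low atom or one of at most $5N+2$ chosen atoms. Therefore all components, with at most $5N+2$ exceptions, contain a node with $|\sigma(u)|\leq1$.

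Now list the nodes, beginning with $Z$ and skipping repetitions. Go through the components in increasing order of their least height. Start a component at a node with $|\sigma(u)|\leq1$ if possible, and at a node of least height otherwise. Continue so that each node is adjacent to an earlier one. Say that $u$ \emph{reveals} the elements of $\sigma(u)$ that lie in no earlier set $\sigma(u')$.

By~\eqref{step}, a node outside $Z$ reveals at most one element, unless it starts an exceptional component. Let $u$ be such a start. All nodes of smaller height have already been listed. So, on a path where an element revealed by $u$ arises, it is the first node of height smaller than that of $u$. Hence $u$ reveals at most $N$ elements. If there are $n$ nodes, we get
\[n-N\leq|\sigma(Z)|+(n-|Z|)+(5N+2)N,\]
which proves (1). With $Z=\emptyset$, the same count shows that at most $\Delta$ nodes reveal nothing. If the groups of nodes with equal $\sigma$ have sizes $n_k$, then $\sum(n_k-1)\leq\Delta$, and so $\sum\binom{n_k}{2}\leq\Delta^2$.
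\end{proof}

\subsection{Bounding the Marks}

\begin{lemma}\label{anchors}
At most $\Delta+1$ anchors are attached to a marked cluster $K$.
\end{lemma}
\begin{proof}
Let $W(a+a')$ be a fork that makes $K$ marked. Apply Lemma~\ref{count} with $\K=\emptyset$, adding the classes of $a$ and $a'$ to $V_D$. Let $Z$ consist of $K$ and its anchors. These are nodes by Lemma~\ref{active}.

We have $\sigma(W(a+a'))=\{a,a'\}$. Since $K$ is connected, \eqref{step} gives $|\sigma(K)|\leq|K|+1$. The children of an attached anchor are children of a fork of $K$, so $\sigma(Z)=\sigma(K)$. Thus $|Z|-\Delta\leq|K|+1$.
\end{proof}

The branching of a loose cluster can be moved one level up, which lowers the weight. In a canonical solution only a disequation can prevent this, and we show that this is rare.

\begin{lemma}\label{slide}
There are at most $5N\Delta^2$ loose marked clusters.
\end{lemma}
\begin{proof}
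Let $K$ be such a cluster, with stem $W$. In the first two steps $\flat$ refers to the family $\{K\}$, and $v^\flat=\bigcup_{b\in v}b^\flat$ for a value $v$.

\emph{Step 1: splitting $K$ preserves the equations.} Define $\phi$ on atoms and $\psi$ on values by
\[\phi(f(v_1,\dots,v_r))=f(\psi v_1,\dots,\psi v_r),\qquad \psi v=\{\phi(b):b\in v^\flat\}.\]
Both maps fix low atoms, and $\psi$ commutes with $+$. Give each variable $x$ the value $\psi(\gamma x)$. An atomic value of a variable is not in $K$, so $\psi$ acts on it as $\phi$. Hence all first-order equations are preserved.

Replace each link $W(S+\h)$ of $K$ by the context
\[\sum_{a\in S}W(\psi a)+W(\h).\]
In every other cell apply $\psi$ to the side values. If $e_i'$ is the replacement of $e_i$, then $\psi a_i=e_i'(\psi a_{i+1})$ on every path. For a link this follows from Lemma~\ref{loose}(1), using idempotence when $a_{i+1}\in S$. For another cell it holds because $a_i\notin K$. The cell $e_0$ is not a link, so the new context is again a word of cells. Thus all equations hold, and the conditions for tidiness are kept.

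The weight decreases strictly. This follows by induction from
\[\sum_{a\in H}3^{k+\omega(a)}<3^{k+\omega(H)}\qquad(k\geq0,\ |H|\geq2).\]
By (C1), the map $\phi$ must therefore identify two watched atoms.

\emph{Step 2: a witness for $K$.} Let $\mathcal A$ be the union of the sets $b^\flat$ over the atoms $b$ of $\gamma$. We have just seen that $\phi$ is not injective on $\mathcal A$. Choose distinct $u,u'\in\mathcal A$ with $\phi(u)=\phi(u')$, minimizing the larger of their heights. Call $\{u,u'\}$ the \emph{witness} of $K$. Neither atom is in $K$.

The atoms $u,u'$ have the same head. By minimality, corresponding arguments $v,v'$ satisfy $v^\flat=v'^\flat$. For some argument we have $v\neq v'$. Then $v\cup v'$ meets $K$, so $v^\flat$ contains an atom $W(a)$ with $a$ high. Thus both $u$ and $u'$ have a high non-constant child with the active head of $W$. By Lemma~\ref{active}, each of $u,u'$ either is a high atom of $V_D$ or comes from splitting a fork of $K$.

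A given pair is the witness of at most $N$ clusters. To see this, fix an atom $c$ in the symmetric difference of two corresponding arguments. If $c$ is a fork, it must belong to $K$, which determines $K$. Otherwise $c=W(a)$ with $a$ in a fan of $K$. By Lemma~\ref{loose}(2), $a$ is a hole atom of a link of $K$. The atom $a$ lies on each path at most once, and a link determines its cluster.

\emph{Step 3: counting witnesses.} Let there be $m$ loose marked clusters. From each, draw arcs to the at most two others that contain an atom of its witness. Every subgraph has a vertex of degree at most four, so the graph is $5$-colourable. Take an independent family $\K$ of at least $m/5$ clusters, and apply Lemma~\ref{count} with $V=V_D$.

The witness $\{u,u'\}$ of any $K\in\K$ consists of nodes, by Step~2 and independence. Moreover $\sigma(u)=\sigma(u')$. Indeed, their children agree after the forks of $K$ are split. Such a fork contributes exactly its pieces $W(a)$ to $\sigma$. A piece that is itself a child is in $V_D$ by Lemma~\ref{active}, and so contributes itself. Hence $m/5\leq N\Delta^2$.
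\end{proof}

\begin{proof}[Proof of Theorem~\ref{few}]
There are at most $3N^2$ critical marks and at most $3N^2$ pinned clusters. The anchor of a non-critical mark is attached to a marked cluster, and occurs at no more than $N$ points. By Lemmas~\ref{anchors} and~\ref{slide} we may take
\[B=3N^2+N(\Delta+1)(3N^2+5N\Delta^2).\qedhere\]
\end{proof}

\section{Constraint Rewriting Procedures}\label{rewriting}

We describe three non-deterministic procedures on flat constraints. A procedure is \emph{sound} if its input has a solution whenever one of its outputs has.

The symbols of a solution that are absent from the equations and watched terms can be renamed injectively to symbols used nowhere else. We call these \emph{anonymous}, and assume this renaming in the soundness proofs. For the same reason, forbidden pairs that mention an absent symbol are always discarded.

\subsection{Opening a Cell}

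\textsf{Open} chooses a context variable $X$, a symbol $f$, and an argument position $j$. It replaces each equation $s=X(t)$ by
\begin{align*}
s&=X_1(x_1),& x_1&=f(y_1,\dots,y_{j-1},x_2,y_{j+1},\dots,y_r),\\
x_2&=y_j+x_3,& x_3&=X_2(t).
\end{align*}
All the variables introduced are fresh. The $x_i$ are different for each equation, while $X_1,X_2$ and the $y_i$ are shared. The procedure may omit the summand $y_j$ throughout, and it may omit $X_2$ throughout, leaving $x_3=t$. It only instantiates $X$ and names subterms, so it is sound.

\subsection{Compressing Chains}

\textsf{Compress} uses unknown words $U_x,U_X$ of unary symbols.
\begin{enumerate}
\item Replace each $x$ by $U_x(x)$, or by $U_x(c)$ for a chosen constant $c$. Replace each $X$ by $X(U_X(\h))$ or by $U_X(\h)$. A \emph{run} is now a maximal subterm $w(x)$ or $w(c)$, where $w$ is a possibly empty word of unary symbols and unknowns.
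\item Replace each run $w(x)$ by $x$ or by $g(x)$, and each run $w(c)$ by $d$. Here $g,d$ are new symbols, which may be used for several runs. The run assigns to $g$ the \emph{meaning} $w(\h)$, and to $d$ the meaning $w(c)$.
\item Fail unless the unknowns can be chosen so that:
\begin{itemize}
\item a run $w(x)$ is replaced by $x$ exactly when $w$ is empty;
\item each new symbol has a single meaning, and different symbols have different meanings;
\item no meaning has a forbidden pair as consecutive symbols.
\end{itemize}
\item Let the new $\Phi$ consist of all pairs $(g,g')$ of new symbols with $g$ unary.
\item In each equation between simple terms, identify its two variables if it has two. Fail if the sides still differ, and otherwise delete the equation.
\end{enumerate}
Step~3 takes polynomial space by Theorem~\ref{words}. Two unary symbols $p,q$ beyond those of the constraint suffice, since the $i$-th further symbol can be coded by $pq^ip$.

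\begin{lemma}\label{compress}
\textsf{Compress} is sound.
\end{lemma}
\begin{proof}
Step~5 is clearly sound. Fix words that pass Step~3. Given a solution of the result of Step~4, decode each new symbol to its meaning and apply the substitutions of Step~1. This satisfies the old equations.

The decoding is injective on legal values, by induction on height. In a legal value the argument of a new unary symbol is a proper sum, or an atom whose head is anonymous or of arity at least two. By induction its decoding has the same form. The meanings therefore appear as the maximal chains of non-anonymous symbols of arity at most one, and can be read back. Old forbidden pairs could occur only within these chains, which Step~3 excludes. So the watched values remain distinct and are legal.
\end{proof}

\subsection{Removing Leaves}

For a term $t$, let $L(t)$ be the set of constants among its summands. The other summands form its \emph{rest}. If the rest is non-empty, $\rho(t)$ is obtained by applying the following rules to each of its summands:
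\[\rho(x)=x,\qquad\rho(X(t))=X(\rho t),\qquad\rho(f(t_1,\dots,t_r))=\nm{M}(\rho t_1,\dots,\rho t_r).\]
Here $\nm M$ is a new symbol named by the \emph{block}
\[M=f(L(t_1)+z_1,\ \dots,\ L(t_r)+z_r).\]
Both $z_j$ and $\rho t_j$ are omitted if $t_j$ has no rest, and an empty $L(t_j)$ is omitted too. The same rules define $\rho$ on values. On a flat constraint of size $n$, the procedure \textsf{Rake} acts as follows.
\begin{enumerate}
\item Replace each $x$ by $x$, $L_x+x$, or $L_x$, where $L_x$ is a non-empty set of constants. At most $n^2+2n$ constants absent from the constraint are used.
\item Fail unless all of the following hold:
\begin{itemize}
\item the sides of each equation have the same $L$, and both or neither have a rest;
\item arguments of context variables have empty $L$;
\item each watched term is a constant or has empty $L$, and the watched constants are distinct;
\item no block is $f(c)$ with $(f,c)\in\Phi$.
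\end{itemize}
\item Delete the equations without rests and the watched constants. Apply $\rho$ to what remains.
\item Let the new $\Phi$ consist of the pairs $(\nm{f(z)},\nm M)$ such that $(f,f')$ was forbidden, where $f'$ is the head of $M$.
\end{enumerate}

\begin{lemma}\label{rake}
\textsf{Rake} is sound.
\end{lemma}
\begin{proof}
Given a solution of the output, decode each $\nm M$ to $M$ and apply the substitutions of Step~1. By Step~2 the old equations hold.

No atom decodes to one of the old constants, including those chosen in Step~1. Hence the block and the arguments can be read back from a decoded atom, and the decoding is injective. The remaining watched values thus differ from each other and from the deleted constants.

An old forbidden pair in a decoded value would have its first symbol in a block $f(z)$ or $f(c)$, since any other unary block gives $f$ a proper sum as argument. In watched values Step~4 excludes the first case, and Step~2 excludes the second.
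\end{proof}

\section{Constraint Solving}\label{solving}

The procedure \textsf{SAT} first computes $C_0$ by Lemma~\ref{flatten}. It then repeats the following \emph{round}:
\begin{center}
some calls of \textsf{Open};\quad \textsf{Compress};\quad some calls of \textsf{Open};\quad \textsf{Rake}.
\end{center}
It accepts when no equation and no watched term is left. It fails if the size of the constraint exceeds a fixed polynomial in $N$, determined by the next proof.

\begin{theorem}[Soundness and Completeness]\label{complete}
\textsf{SAT} has an accepting execution if and only if its input is satisfiable.
\end{theorem}
\begin{proof}
Soundness follows from Lemma~\ref{flatten} and Section~\ref{rewriting}. For completeness we guide an execution by the canonical solution $\gamma$ of $C_0$.

\medskip\noindent\emph{The invariant.}
At the start of a round we have a tidy \emph{current solution}, a set $D$ of low atoms, and a decoding $\delta$ of the current symbols into those of $\gamma$. These serve the proof only and are not stored by \textsf{SAT}.

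A \emph{thread} is an atom $W_1\cdots W_m(b)$, where $m\geq0$, the $W_i$ are stems, and $b$ is high with only low children. A \emph{letter} is a current unary symbol that decodes to a non-empty product of stems. A \emph{string} is a possibly empty word of letters applied to a constant. We maintain the following.
\begin{description}
\item[(I1)] Every current constant decodes to a thread. Every other current symbol is a letter, or decodes to a term $f(L_1+z_1,\dots,L_r+z_r)$, where the $L_j$ are sets of low atoms and summands may be missing. Every unary symbol in the constraint is a letter.
\item[(I2)] The atoms occurring in the values of the terms of the constraint are legal. They decode to pairwise distinct high atoms of $\gamma$.
\item[(I3)] Each context equation decodes to a portion of a path. The variables descending from an original $X$, and the cells opened in them so far, decode to disjoint factors of $\gamma X$. The factor of a variable starts at the beginning of $\gamma X$ or right after that of an opened cell.
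\end{description}
This holds initially, with $D=\emptyset$ and $\delta$ the identity.

A current atom decodes to a thread exactly when it is a string. One direction is immediate. If the atom is not a string, following its letters downwards leads to a proper sum, a symbol of arity at least two, or a unary symbol whose decoding has an inactive head. By (I2) the atoms directly below are high after decoding, and none of these situations occurs in a thread.

\medskip\noindent\emph{First openings.}
Open every cell $g(a+\h)$, with $g$ a letter, that has an instance with hole atom $a$. The last cell of its decoding gives a mark for $D$. By Theorem~\ref{few}, at most $B$ cells are opened. Afterwards, for every cell $g(S+\h)$ in a variable with $g$ a letter and $S$ present, $g$ has a proper sum as argument in all instances.

\medskip\noindent\emph{Compression.}
Define an injective map $\kappa$ on current values, atom by atom, using new symbols $\nm{\cdot}$.
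\begin{itemize}
\item A string $a$ becomes the constant $\nm a$.
\item Any other atom headed by a letter is $w(v)$, with $w$ a maximal word of letters. It becomes $\nm w(\kappa v)$.
\item In the remaining atoms the head is kept and $\kappa$ is applied to the arguments.
\end{itemize}
In \textsf{Compress}, take for $U_x$ the maximal initial word of letters in the value of $x$. Eliminate $x$ if a constant remains, and otherwise give it $\kappa$ of the remainder. Take for $U_X$ the maximal suffix of cells $g(\h)$, with $g$ a letter, in the value of $X$. Eliminate $X$ if nothing remains. Name the runs as $\kappa$ does. Their meanings are legal by (I2).

The first-order equations then hold. The remainder of a context is a product of factors $we$, where $w$ is a word of letters and $e$ is a cell not of the form $g(\h)$ with $g$ a letter. For a hole atom $a$ of $e$ we have
\[\kappa(we(a))=\begin{cases}\nm{wg}(\kappa S+\kappa a)&\text{if $e=g(S+\h)$ with $g$ a letter,}\\ \nm w(\tilde e(\kappa a))&\text{otherwise.}\end{cases}\]
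Here $\tilde e$ is $e$ with $\kappa$ applied to its side values, and $\nm w$ is omitted if $w$ is empty. The first case uses the fact that $S+a$ is a proper sum. In both cases one word of cells serves all instances, so the context equations hold as well.

The new values are legal because the compressed words were maximal. No variable now denotes an atom with a new head. So equal simple terms differ at most in their variable, and Step~5 succeeds.

\medskip\noindent\emph{Second openings and leaf removal.}
Open the last cell of every context variable that is applied to a constant, omitting $X_2$. Now all hole atoms are non-constant. Hence $\rho$ maps each cell to a cell, independently of the instance.

In \textsf{Rake}, let $L_x$ be the set of constants in the value of $x$, and give $x$ the image of the rest under $\rho$. The tests of Step~2 succeed, and we obtain a tidy solution. Its values are legal, since a new forbidden pair would decode to an old one.

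These sets $L_x$ may be too large for Step~1. The execution keeps only the constants of the constraint, up to two elements of each $L_x$, and one witness for each inequality between two sets $L(t)$. This passes the same tests and produces the same output, up to the names of the new symbols. The current solution continues to use the true blocks.

Compose $\delta$ with the decodings that undo $\kappa$ and $\rho$, and add all threads to $D$. The new $D$ is closed under children. The atoms removed in this round were exactly the strings, so the surviving atoms decode to high atoms. The sets absorbed into blocks decode to low atoms. A new constant comes from an atom that was not a string and has lost all its children, so it decodes to a thread for the new $D$.

Stems remain stems. A cell of the second openings now has a low hole atom on some path, so the heads in its decoding are active. Hence all unary symbols in the constraint are letters. Cells have only been regrouped, or removed from the lower end of a variable. This restores (I1)--(I3).

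\medskip\noindent\emph{Size.}
We count equations just after \textsf{Compress}. Call an opened cell \emph{pending} if it was among the first openings of some round and its absorbed atom $a$ still decodes to a high atom. A pending cell still gives a mark, so there are at most $B$ of them. Every other opened cell has a low hole atom on some path.

No equation between simple terms is left. So an equation without a context variable has at least two operands on its right side. At most $N$ such equations descend from $C_0$. Each other one was created for an opened cell, and one of its operands still represents side atoms of that cell. By (I2) the cell has a high side atom. If it is not pending, its factor therefore contains the exit of a path, and this happens for at most $N$ cells. Each cell accounts for at most $2N$ such equations.

Next consider a context variable whose factor follows an opened cell that is not pending. On some path the whole factor is low, so it consists of stems. By (I2) the current value of the variable is a word of letters, and \textsf{Compress} has eliminated it. By (I3), at most $N+B$ context variables remain, each in at most $N$ equations.

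Thus at most $N+3N(N+B)$ equations remain. Before the next compression at most $N+2B$ cells are opened, each adding at most $3N$ equations. Every equation has $O(N)$ symbols, at most $N$ terms are watched, and $\Phi$ contains only pairs of present symbols. The size is therefore polynomial in $N$ throughout.

\medskip\noindent\emph{Termination.}
While the constraint is non-empty, some current constant decodes to a high atom of $\gamma$. This atom becomes low in that round. Since $\gamma$ has finitely many atoms, the execution accepts.
\end{proof}

\begin{theorem}[Decidability]\label{main}
Let $\F$ be a set of free symbols containing a constant, and let $+$ be an ACI symbol. Satisfiability of Boolean combinations of equations over $\F\cup\{+\}$, with first-order and context variables, is in PSPACE.
\end{theorem}
\begin{proof}
If $\F$ has a symbol of positive arity, use Lemma~\ref{signature} and Theorem~\ref{complete}. \textsf{SAT} reuses names that are no longer present, and so runs in non-deterministic polynomial space. Savitch's theorem gives the claim.

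If $\F$ has only constants, values are sets of constants and contexts are $\h$ or $S+\h$. It suffices to keep the constants of the input, one element of each of these sets, and one witness for each false equation. A solution can then be guessed in polynomial time.
\end{proof}

We return to the model $\mathcal{SET}$ of~\cite{DPR03}. It consists of the ground terms modulo
\[\{x,y\,|\,z\}=\{y,x\,|\,z\},\qquad\{x,x\,|\,z\}=\{x\,|\,z\}.\]
Suppose that the symbols other than $\{\cdot\,|\,\cdot\}$ are constants, one of them the empty set $\mathtt{nil}$. Every element is then $\{s_1,\dots,s_n\,|\,k\}$ with $n\geq0$ and $k$ a constant. We define its union with $t$ as $\{s_1,\dots,s_n\,|\,t\}$. Context variables range over contexts built from the constants and the constructor.

\begin{corollary}\label{sets}
For such a signature, satisfiability in $\mathcal{SET}$ of Boolean combinations of equalities and memberships, with union and context variables, is in PSPACE.
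\end{corollary}
\begin{proof}
Let $\F$ contain each constant $k$ and a unary symbol $\hat k$ for it. For $n\geq1$, translate $\{s_1,\dots,s_n\,|\,k\}$ recursively as $\hat k(s_1+\dots+s_n)$, and leave constants unchanged. This is a bijection between $\mathcal{SET}$ and the atoms over $\F$.

Replace $s\in t$ by $t=\{s\,|\,t\}$, and name all subterms by variables. For each variable $z$ guess and add an equation $z=k$ or $z=\hat k(z')$, which makes $z$ an atom. Write $z[t]$ for $\hat k(t)$ in the first case and for $\hat k(t+z')$ in the second. Then $x=\{y\,|\,z\}$ becomes $x=z[y]$. The equation $x=y\cup z$ becomes $x=z$ or $x=z[y']$, according to the guess for $y$.

A context of $\mathcal{SET}$ has the form $C(\{s_1,\dots,s_n\,|\,\h\})$, where $n\geq0$ and $C$ is either $\h$ or has its hole in an element position. Such contexts $C$ correspond exactly to words of cells over $\F$. For each $X$ guess whether $n=0$. If not, replace every $x=X(y)$ by $x=X(y[z_X])$, with one fresh $z_X$.

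Conversely, a solution of the resulting constraint may give $X$ an outer summand. All results of $X$ are single atoms, so this summand can be deleted. The solution then translates back, and Theorem~\ref{main} applies.
\end{proof}

\subsection{Complexity Issues}

First-order ACI-unification with free symbols is already NP-hard~\cite{KN92}. In general, the problem of Theorem~\ref{main} is therefore NP-hard and in PSPACE, and we do not determine its exact complexity. The polynomial $B$ has not been optimized. Most of its degree is due to negation: without watched terms, Step~1 of Lemma~\ref{slide} shows that a canonical solution has no loose marked clusters at all.

\section{Conclusions}\label{conclusions}

We have shown that context variables can be added to ACI constraints, and to constraints over hereditarily finite sets built from constants, with negation allowed and within polynomial space. Absorption makes the shape of a context depend on its argument. In a canonical solution, however, only polynomially many absorptions interfere with compression at any one stage.

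Two cases from~\cite{DPR03} show the limits of the proof, both at Lemma~\ref{slide}. In $\mathcal{SET}$ with free symbols of positive arity, an argument of such a symbol is a single object, so a fork cannot be split directly below it. For compact lists, splitting does not respect absorption: $[b,b]$ equals $[b]$, while $[a,a',a,a']$ differs from $[a,a']$. We leave context constraints in these two settings as further work.

\appendix
\section{Proof of Lemma~\ref{signature}}\label{appendix}

Let $c\in\F$ be a constant and let $f\in\F$ have positive arity. Write $f(v)$ for $f(v,c,\dots,c)$. Take a satisfying assignment. It uses finitely many additional symbols. Choose $k$ larger than the height of every atom in the values of the terms of the constraint.

The atoms $f(f^{k-1}(c)+f^i(c))$, for $0\leq i<k$, are distinct and have height $k$. Call them \emph{markers}. Enlarging $k$ if necessary, choose distinct markers $m_g$ for the additional symbols $g$ and $m_j$ for their argument positions $j$. Let $\theta$ be the decoding
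\[g(z_1,\dots,z_r)\ \mapsto\ f\bigl(m_g+f(m_1+z_1)+\dots+f(m_r+z_r)\bigr).\]

Let $b$ be an atom of height less than $k$. Then $\theta b$ is not a marker: its height is less than $k$ if $b$ has no additional symbol, and greater than $k$ otherwise. It follows that $\theta b$ has a marker as a child exactly when the head of $b$ is additional. In that case the markers identify this head and the images of its arguments. By induction, $\theta$ is injective on atoms of height less than $k$, and hence on sets of them. Applying $\theta$ to the assignment therefore preserves the truth value of every equation in the constraint.\qed

\end{document}
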